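# Learning through Compound Queries: One Skill at a Time Is Optimal up to a Constant under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive testing, a question may require several skills and be answered correctly only if all of them succeed. We study such *compound queries*, whose likelihood is a product of arbitrarily many logistic factors with freely chosen offsets. They include the logistic model and the noncompensatory MIRT model. For every log-concave prior, we determine the number of queries needed to gain a given amount of information, up to a universal constant. A myopic rule that asks one factor at a time attains it: with $Ct$ queries it gains as much as any adaptive algorithm gains with $t$ compound queries. The constant $C$ does not depend on the dimension, the prior, the available loadings or $t$. The proof uses the recently established Kannan–Lovász–Simonovits inequality. In contrast, the DURM algorithm can lose a factor of the dimension at a finite horizon, under a weakly correlated Gaussian prior. For MIRT with bounded abilities and an arbitrary prior, we show that single-skill questions approximately simulate any test, at a constant overhead plus an additive cost nearly linear in the dimension.

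## 1. Introduction

A tutoring service that meets a new student has a few dozen questions in which to assess many skills. Earlier students tell it how these skills are correlated. It can examine one skill per question or combine several, and it can choose questions myopically or plan ahead. Which of these choices affect how quickly it learns?

Heo et al. (2026) studied this problem through a cheap rule, Directional Uncertainty Reduction Maximization (DURM). They proved that it is asymptotically optimal in two settings. One is the logistic model with a Gaussian prior and a ball of features. The other is the MIRT model with an independent Gaussian prior. They named the local approximation of the posterior, and the restriction to specific models and priors, as their main limitations. Their limit also fixes the dimension and lets the test length grow, so it does not describe short tests.

Short tests with compound questions are harder to analyze. A wrong answer does not reveal which skill failed, so the posterior need not be log-concave. Compound questions can also perform group testing (Dorfman, 1943), which under some priors locates a weak skill exponentially faster than single-skill questions can.

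We prove that, for log-concave priors and free offsets, compound queries and planning together save at most a constant factor. The number of queries needed to gain $h$ nats is of order
$$1+h+\Gamma^{-1}(h),$$
where $\Gamma$ is the value of a Bayesian D-optimal design problem involving only the prior covariance. A myopic rule attains this order (Corollary 4.6).

We then examine the MIRT model more closely. At a finite horizon, DURM can gain $d$ times less information than is possible (Theorem 4.7). Log-concavity cannot be dropped from the main result (Proposition 4.8). Without it, single-skill questions still suffice for every bounded loss and bounded abilities, after a warm-up of nearly linear length (Theorem 4.9).

**Related work.** Asymptotic analyses of myopic selection include Paninski (2005) and, for multidimensional adaptive testing, Lee & Li (2026). At finite horizons, Chen et al. (2015) bound greedy information maximization in terms of the number of hypotheses and a separability parameter of the noise. Mussmann (2026) studies the risk of myopic selection in Bayesian linear regression. We know of no earlier finite-horizon optimality result for the noncompensatory model, which goes back to Sympson (1978).

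The rule we analyze is the mean-cut, max-variance (MCMV) rule of Canal et al. (2019), who also used log-concavity to bound its one-step gain. For a close variant, with a uniform prior and all directions available, they bound the expected time to reach posterior volume $\varepsilon^d$. At a fixed noise level their upper bound is $O(d^2\varepsilon^{-1}\log(1/\varepsilon))$ and their lower bound is $\Omega(d\log(1/\varepsilon))$. Our contribution is the matching analysis, against all algorithms that use compound queries.

Our tools come from convex geometry. The Kannan–Lovász–Simonovits (KLS) inequality was proved in 2026 by Bizeul et al. (2026), by Balasubramanian & Kasiviswanathan (2026), and by Song and Zhang; see also Milman (2026). Letwin (2026) had obtained it for quadratic forms, with the resulting bound on third moments. We refine that bound by a Bochner argument in the style of Barthe & Klartag (2020). We then apply it along stochastic localization (Eldan, 2013), which Klartag & Lehec (2024) used to compare entropy with covariance.

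## 2. Problem and Preliminaries

### 2.1. Problem Setup

The user has an unknown parameter $\theta\in\mathbb R^d$. The learner is given a compact set $\mathcal A\subset\mathbb R^d$ of *loadings* that contains a nonzero vector. The letters $c,C$ denote positive universal constants that may change between occurrences. The norm $\|\cdot\|$ of a matrix is its Hilbert–Schmidt norm.

**Response models.** Let $\phi(z)=1/(1+e^{-z})$. A *compound query* $x$ is a finite list of pairs $(a_j,b_j)$, with $a_j\in\operatorname{conv}(\mathcal A\cup-\mathcal A)$ and $b_j\in\mathbb R$. Its response equals $1$ with probability
$$f(x,\theta)=\prod_j\phi(a_j^\top\theta+b_j).$$
The number of factors is unrestricted. A *simple query* has one factor, with loading in $\mathcal A$.

**Adaptive query selection.** An algorithm $\pi$ chooses each query from the preceding history. The history of the first $t$ queries and responses is $\mathcal D_t$. Given $\theta$ and the query, each response is drawn afresh. Randomized algorithms are handled by conditioning on their seed.

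**Bayesian framework.** Unless stated otherwise, the prior has a log-concave density with covariance $\Sigma$. We write $m_t$ and $\Sigma_t$ for the posterior mean and covariance given $\mathcal D_t$. A distribution is *isotropic* if it has mean zero and covariance $\mathrm{Id}$.

**Log-concave distributions.** Log-concavity is preserved by products, linear images and convolutions. We use three further results.

- **(F1)** A real log-concave variable $z$ with variance $\sigma^2$ has density at most $1/\sigma$ and mass at least $1/e$ on each side of its mean. Also $\mathbb P(|z-\mathbb Ez|>r\sigma)\le e^{1-r}$ (Lovász & Vempala, 2007).
- **(F2)** There is a universal $C_P$ such that every isotropic log-concave distribution satisfies $\operatorname{Var}g\le C_P\,\mathbb E|\nabla g|^2$ for all locally Lipschitz $g$ (the KLS inequality). In particular, $\operatorname{Var}(\theta^\top Q\theta)\le4C_P\|Q\|^2$ for symmetric $Q$.
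- **(F3)** If $U$ has a log-concave density $\rho$ on $\mathbb R^k$, then $\operatorname{Var}\log\rho(U)\le k$ (Fradelizi et al., 2016).

### 2.2. Examples of response model

#### 2.2.1. Logistic response model

In preference learning, $\mathcal A$ is the set of feature differences between products, and the offset is a price difference. Simple queries are then paired comparisons. Heo et al. (2026) analyze the case where $\mathcal A$ is a Euclidean ball.

#### 2.2.2. MIRT response model

In ability testing, $\mathcal A=\{e_1,\dots,e_d\}$ and a question has likelihood $\prod_{j=1}^d\phi(\theta_j+b_j)$. Setting $b_j=+\infty$ omits skill $j$. Simple queries are single-skill questions. Our definition also covers questions with discriminations in $[0,1]$ and, after flipping the response, questions that need only one of several skills.

## 3. Algorithm

We state MCMV with some tolerance, so that posterior moments are needed only to constant relative accuracy.

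> **Algorithm 1** MCMV
>
> For $t=0,1,2,\dots$:
> 1. Let $v_t=\max_{a\in\mathcal A}a^\top\Sigma_ta$.
> 2. Choose $a\in\mathcal A$ with $a^\top\Sigma_ta\ge v_t/2$.
> 3. Choose $b$ with $|a^\top m_t+b|\le\frac1{10}(a^\top\Sigma_ta)^{1/2}$.
> 4. Ask the simple query $(a,b)$ and update the posterior.

**Query selection.** If $b=-a^\top m_t$, then $\nabla_\theta f(x,m_t)=a/4$. So $a^\top\Sigma_ta$ is proportional to the mean squared directional derivative of $f$ along the posterior error $\theta-m_t$. DURM uses one direction instead. It computes the MAP estimate $\hat\theta$ and the bottom eigenvector $u$ of the negative log-posterior Hessian there, and maximizes $|\nabla_\theta f(x,\hat\theta)^\top u|$.

MCMV asks only simple queries, so all of its posteriors are log-concave.

## 4. Analysis

We measure performance by the reduction in posterior entropy. This is the quantity that the concentration rate of Heo et al. (2026) approximates. Proofs are in the Appendix.

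**Definition 4.1.** The *information gain* of $\pi$ is $\mathcal I_t^\pi=I(\theta;\mathcal D_t)$. Its supremum over all algorithms with compound queries is $\mathcal I_t^*$. For $s\ge0$, the *design value* is
$$\Gamma(s)=\max\Big\{\tfrac12\log\det(\mathrm{Id}+\Sigma M):\ M\in s\cdot\operatorname{conv}\{aa^\top:a\in\mathcal A\}\Big\}.$$

### 4.1. General loadings

An algorithm might steer the posterior toward a large variance in some direction and then exploit it. The first proposition limits the benefit. For positive definite $A$ and $P$, let
$$S(A\mid P)=\operatorname{tr}(P^{-1}A)-d-\log\det(P^{-1}A)\ \ge0.$$

**Proposition 4.2.** *There is a universal $v_*>0$ with the following property. If $P\succ0$ and $a^\top Pa\le v\le v_*$ for all $a\in\mathcal A$, then every log-concave prior satisfies*
$$\mathcal I_t^*\le S(\Sigma\mid P)+Cvt.$$

To use this at long horizons, we first reveal a Gaussian observation. For $M\succeq0$, put
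$$W_M=M^{1/2}\theta+Z,\qquad n(M)=\operatorname{tr}\big(M(\mathrm{Id}+M)^{-1}\big),$$
where $Z$ is an independent standard Gaussian vector.

**Proposition 4.3.** *Let the prior be isotropic and log-concave, and let $\kappa=4C_P$. Then*
$$\log\det(\mathrm{Id}+e^{-\kappa}M)\le2I(\theta;W_M)\le\log\det(\mathrm{Id}+M),$$
$$-\mathbb E\log\det\operatorname{Cov}(\theta\mid W_M)\le\log\det(\mathrm{Id}+M)+\kappa\,n(M).$$

The error in the second line is proportional to the effective dimension $n(M)$. An error of this size can be absorbed by multiplying the number of queries by a constant. This leads to matching bounds.

**Theorem 4.4.** *There are a universal integer $C$ and a universal $c>0$ such that, for every log-concave prior, every $\mathcal A$ and every $t\ge1$,*
$$\mathcal I_{Ct}^{\rm MCMV}\ge\min\{t,\Gamma(t)\},\qquad\mathcal I_t^{\rm MCMV}\ge c\min\{t,\Gamma(t)\}.$$

**Theorem 4.5.** *Under the same assumptions, $\mathcal I_t^*\le\min\{t,\Gamma(Ct)\}$.*

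**Corollary 4.6.** *For every log-concave prior, every $\mathcal A$ and every $t\ge1$,*
$$\mathcal I_{Ct}^{\rm MCMV}\ge\mathcal I_t^*,\qquad\mathcal I_t^{\rm MCMV}\ge c\,\mathcal I_t^*.$$
*The number of queries needed to gain $h>0$ nats is within universal constant factors of $1+h+\Gamma^{-1}(h)$, both for MCMV and for the best algorithm.*

### 4.2. MIRT response model

Here MCMV tests the skill with the largest posterior variance, at a difficulty near its posterior mean. For a one-factor covariance $\Sigma=\alpha\,\mathrm{Id}+\beta\mathbf 1\mathbf 1^\top$, symmetry and concavity give
$$\Gamma(t)=\tfrac12\log\big(1+t(\beta+\alpha/d)\big)+\tfrac{d-1}2\log(1+t\alpha/d).$$

DURM has no guarantee like Corollary 4.6, even when all correlations equal $1/(d+1)$.

**Theorem 4.7.** *There are universal $c_0,c>0$ with the following property. Let $d\ge2$, take the prior $\mathcal N\big(0,\omega^2(\mathrm{Id}+\mathbf 1\mathbf 1^\top/d)\big)$, and let $t=\lfloor c_0d/\omega^2\rfloor$. If $\omega$ is sufficiently small in terms of $d$, then*
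$$\mathcal I_t^{\rm DURM}\le1,\qquad\mathcal I_t^{\rm MCMV}\ge cd.$$

Group testing shows that Corollary 4.6 needs an assumption on the prior.

**Proposition 4.8.** *Let $d$ be a sufficiently large power of two. There is a prior on $[-4\log d,4\log d]^d$ under which $\log_2d$ MIRT questions gain $\frac12\log d$ nats, while single-skill tests need $cd$ questions to do so.*

The last theorem shows that this initial search is essentially the only large advantage of compound questions.

**Theorem 4.9.** *Let $R\ge2$ and $0<\delta<1/2$. For every adaptive MIRT test $\pi$ of length $t$, there is a single-skill test of length at most*
$$C\big(t+d\log(dR/\delta)\big)$$
*that outputs a simulated history of $\pi$. For every $\theta\in[-R,R]^d$, the simulated and true histories are within $\delta$ in total variation.*

Thus the risk of $\pi$ is matched up to $\delta$ for every prior on this cube and every loss with values in $[0,1]$. The example behind Proposition 4.8 shows that an additive term of order $d$ is necessary.

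## 5. Conclusion

Under a log-concave prior, the covariance determines the number of queries needed up to a constant, and a myopic rule with simple queries attains it. The results have several limitations.

First, the constants are large and depend on $C_P$, whose boundedness we take from recent preprints. Second, we assume that every offset is available, which a finite question bank only approximates. Third, the result without an additive term concerns information gain. For general losses we prove only Theorem 4.9. Finally, Theorem 4.7 concerns finite horizons and leaves open the asymptotic rate of DURM under correlated priors.

## Impact Statement

This work is theoretical. Its conclusions about test length depend on the response model and the prior, which should be validated before use with students.

## A. Omitted Proofs

### A.1. Proofs for Section 4.1

Consider one logistic factor asked under a log-concave belief $\mu$ with covariance $A$. Write
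$$z=a^\top\theta+b,\qquad F=\phi(z),\qquad\sigma^2=\operatorname{Var}z,\qquad p=\mathbb EF,\qquad q=p(1-p).$$
The response $y$ has probability $p_y$ and leads to a posterior $\mu_y$ with covariance $A_y$. Put
$$\chi_y=\chi^2(\mu_y\|\mu)=\frac{\operatorname{Var}F}{p_y^2},\qquad\chi=\mathbb E\chi_y=\frac{\operatorname{Var}F}q\le1.$$
Then $I(\theta;y)\le\chi$. Call the factor *balanced* if $|\mathbb Ez|\le\sigma/10$, and *narrow* if $\sigma\le1/4$.

**Proposition A.1.**

1. *A balanced factor has $p\in[1/8,7/8]$, $I(\theta;y)\ge c\min\{1,\sigma^2\}$ and $\operatorname{Cov}(F,z)\ge c\sigma\min\{1,\sigma\}$.*
2. *A narrow factor has $\operatorname{Var}F\le Cq^2\sigma^2$ and $\operatorname{Cov}(F,z)\ge cq\sigma^2$.*
3. *In either case, $\log\det A-\mathbb E\log\det A_y\le C\chi$.*

*Proof.* (1) By (F1), each of $\{z\ge0\}$ and $\{z\le0\}$ has probability at least $1/e-1/10>1/4$. This bounds $p$. Likewise, each of $\{z\ge\sigma/10\}$ and $\{z\le-\sigma/10\}$ has probability at least $1/6$. With an independent copy $(z',F')$,
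$$\operatorname{Var}F=\tfrac12\mathbb E(F-F')^2,\qquad\operatorname{Cov}(F,z)=\tfrac12\mathbb E(F-F')(z-z').$$
Both integrands are nonnegative. Restrict them to the case where $z$ and $z'$ lie in opposite events, and use Pinsker's inequality $I(\theta;y)\ge2\operatorname{Var}F$.

(2) Let $\zeta=z-\mathbb Ez$ and $g=\phi'(\mathbb Ez)$. The logarithms of $\phi$, $1-\phi$ and $\phi'$ are 1-Lipschitz. Together with (F1), this gives $cg\le q\le Cg$ and
$$g|\zeta|e^{-|\zeta|}\le|F-\phi(\mathbb Ez)|\le g|\zeta|e^{|\zeta|}.$$
For $\sigma\le1/4$, (F1) also gives $\mathbb E\zeta^2e^{2|\zeta|}\le C\sigma^2$ and $\mathbb E\zeta^2e^{-|\zeta|}\ge c\sigma^2$. Both claims follow.

(3) In both cases $\chi_y\le C$. By affine invariance, assume that $\mu$ is isotropic, and let $m_y$ be the mean of $\mu_y$. Cauchy–Schwarz and (F2) give
$$|m_y|^2\le\chi_y,\qquad\|\mathbb E_{\mu_y}\theta\theta^\top-\mathrm{Id}\|^2\le4C_P\chi_y.$$
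Hence $\|A_y-\mathrm{Id}\|^2\le C\chi_y$. A slab of width $r$ has $\mu$-measure at most $r$, and so has $\mu_y$-measure at most $\sqrt{(1+\chi_y)r}$. Therefore $A_y\succeq c\,\mathrm{Id}$, and
$$-\log\det A_y\le\operatorname{tr}(\mathrm{Id}-A_y)+C\|A_y-\mathrm{Id}\|^2.$$
Take expectations and use $\mathbb E\operatorname{tr}(\mathrm{Id}-A_y)=\mathbb E|m_y|^2\le\chi$. □

**Proof of Proposition 4.2.**

Change coordinates so that $P=\mathrm{Id}$. By convexity, every permitted loading satisfies $|a|^2\le v$.

We refine the given algorithm as follows. To answer a compound query, ask its factors separately and in order, stopping at the first failure. Before each factor, and for as long as it is not narrow, insert a query with the same loading and with $\mathbb Ez=0$. All posteriors of the refined algorithm are log-concave. If it terminates, its history determines a history of the original algorithm with the correct joint law with $\theta$.

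For one step of the refined algorithm, let
$$\Delta=I(\theta;y)+\mathbb E\,S(A_y\mid\mathrm{Id})-S(A\mid\mathrm{Id}).$$
The law of total covariance gives
$$\operatorname{tr}A-\mathbb E\operatorname{tr}A_y=\frac{|\operatorname{Cov}(F,\theta)|^2}q\ge\frac{\operatorname{Cov}(F,z)^2}{qv}.$$
So Proposition A.1(3) yields $\Delta\le C\chi-\operatorname{Cov}(F,z)^2/(qv)$.

An inserted query is balanced and has $\sigma>1/4$. Hence $\Delta\le C-c/v\le-1$, provided $v_*$ is small. An original factor is narrow when asked, so
$$\Delta\le Cq\sigma^2-cq\sigma^4/v\le Cqv\le Cv(1-p).$$
The expected sum of $1-p$ over original factors equals the expected number of failed original factors. This is at most $t$, since each compound query stops at its first failure.

Sum over the first $N$ steps and use $S\ge0$:
$$I(\theta;\text{first }N\text{ steps})+\mathbb E[\text{number of insertions among them}]\le S(\Sigma\mid\mathrm{Id})+Cvt.$$
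Letting $N\to\infty$ proves both almost sure termination and the claim. □

For isotropic $\theta$, write $T[\xi]=\mathbb E[(\xi^\top\theta)\theta\theta^\top]$. The next proposition is needed for Proposition 4.3.

**Proposition A.2.** *Let $e^{-V}$ be an isotropic density with $V-\frac12\theta^\top B\theta$ convex, where $B\succeq0$. Then*
$$\|T[\xi]\|^2\le8C_P\,\xi^\top(\mathrm{Id}-B)\xi.$$

*Proof.* We may assume that $V$ is smooth and finite. Indeed, $(\theta+\sqrt\epsilon Z)/\sqrt{1+\epsilon}$ satisfies the hypothesis with $(1+\epsilon)B(\mathrm{Id}+\epsilon B)^{-1}$, and its moments converge as $\epsilon\to0$.

Let $\mathcal Lw=\Delta w-\nabla V\cdot\nabla w$. For $w\in C_c^\infty$, Bochner's formula gives
$$\mathbb E(\mathcal Lw)^2\ge\mathbb E\|\nabla^2w\|^2+\mathbb E\,\nabla w^\top B\nabla w.$$
Let $g=\xi^\top B\theta+\theta^\top Q\theta$ with $Q$ symmetric. Integrate by parts, and apply (F2) to the coordinates of $\nabla w$:
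$$\begin{aligned}-\mathbb E[g\mathcal Lw]&=\mathbb E\,\xi^\top B\nabla w+2\,\mathbb E\,(Q\theta)^\top(\nabla w-\mathbb E\nabla w)\\&\le\big(\xi^\top B\xi+4C_P\|Q\|^2\big)^{1/2}\big(\mathbb E(\mathcal Lw)^2\big)^{1/2}.\end{aligned}$$
The functions $\mathcal Lw$ are dense among mean-zero functions in $L^2$ (Cordero-Erausquin et al., 2004). Consequently,
$$|B\xi|^2+2\langle T[B\xi],Q\rangle\le\operatorname{Var}g\le\xi^\top B\xi+4C_P\|Q\|^2.$$
Choosing $Q=T[B\xi]/(4C_P)$ gives $\|T[B\xi]\|^2\le4C_P\,\xi^\top(B-B^2)\xi$. Cauchy–Schwarz and (F2) give $\|T[(\mathrm{Id}-B)\xi]\|^2\le4C_P\,\xi^\top(\mathrm{Id}-B)^2\xi$. Since $T$ is linear, $\|T[\xi]\|^2$ is at most twice the sum of these two bounds. □

**Proof of Proposition 4.3.**

Observe $Y_\tau=\tau M^{1/2}\theta+\beta_\tau$, where $\beta$ is a Brownian motion. This is equivalent to observing $W_{\tau M}$. The posterior density is $e^{-\tau\theta^\top M\theta/2}$ times a log-concave function. Let $A_\tau$ be its covariance, $T_\tau$ its centered third-moment tensor, and $a_i$ the columns of $M^{1/2}$. The stochastic localization equation (Eldan, 2013) is
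$$dA_\tau=\sum_iT_\tau[a_i]\,d\tilde\beta_{\tau,i}-A_\tau MA_\tau\,d\tau,$$
where $\tilde\beta$ is the innovation Brownian motion.

Let $J(\tau)=2I(\theta;Y_\tau)$. Then $J'(\tau)=\mathbb E\operatorname{tr}(MA_\tau)$ (Guo et al., 2005), and so
$$(\tau J')'=\mathbb E\operatorname{tr}(MA_\tau-\tau MA_\tau MA_\tau).$$
Apply Proposition A.2 to the whitened posterior, with $B=\tau A_\tau^{1/2}MA_\tau^{1/2}$ and $\xi=A_\tau^{1/2}a_i$. It gives
$$N_\tau:=\sum_i\|A_\tau^{-1/2}T_\tau[a_i]A_\tau^{-1/2}\|^2\le8C_P\operatorname{tr}(MA_\tau-\tau MA_\tau MA_\tau).$$
By Itô's formula, $-\log\det A_\tau$ has drift $\operatorname{tr}(MA_\tau)+N_\tau/2$. Its quadratic variation grows at rate at most $d\,N_\tau$, which is integrable. Taking expectations and integrating,
$$-\mathbb E\log\det A_\tau\le J(\tau)+\kappa\tau J'(\tau).\tag{1}$$

Let $\ell(\tau)=\log\det(\mathrm{Id}+\tau M)$. Comparison with the best linear estimator gives
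$$\mathbb EA_\tau\preceq(\mathrm{Id}+\tau M)^{-1}.\tag{2}$$
Thus $J'\le\ell'$, so $J(1)\le\ell(1)$ and $J'(1)\le n(M)$. With (1), this proves both upper bounds.

By (2) and Jensen's inequality, the left side of (1) is at least $\ell(\tau)$. Therefore
$$J(1)=\int_0^1(\tau^{1/\kappa}J)'\,d\tau\ge\int_0^1\ell(\tau)\,\frac{\tau^{1/\kappa-1}}\kappa\,d\tau\ge\ell(e^{-\kappa}).$$
The last step holds because $\ell$ is convex in $\log\tau$, whose mean under the displayed density is $-\kappa$. □

For the rest of this subsection, change coordinates so that the prior is isotropic. This changes neither $\Gamma$ nor MCMV. For an integer $s\ge1$, let $M$ attain $\Gamma(s)$ and let $n=n(M)$. Then $0<n\le2\Gamma(s)$. For $L\ge1$, convexity in $\log L$ and concavity in $L$ give
$$\Gamma(s)+\tfrac n2\log L\le\tfrac12\log\det(\mathrm{Id}+LM)\le\Gamma(s)+\tfrac n2L.\tag{3}$$

**Proposition A.3.** *Every algorithm satisfies $I(\theta;\mathcal D_s\mid W_M)\le Cn$.*

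*Proof.* Let $P=(\mathrm{Id}+M)^{-1}$. First-order optimality of $M$ gives $s\,a^\top Pa\le\operatorname{tr}(PM)=n$ for all $a\in\mathcal A$.

If $n/s>v_*$, the claim holds because $s$ binary responses carry at most $s$ nats. Otherwise, apply Proposition 4.2 to the log-concave posterior given $W_M$, with $v=n/s$. By (2) and Proposition 4.3,
$$\mathbb E\,S(\operatorname{Cov}(\theta\mid W_M)\mid P)\le\kappa n,$$
and the claim follows. □

**Proof of Theorem 4.4.**

By Proposition A.1, given $\mathcal D_r$, the next query of MCMV gains at least $c_1\min\{1,v_r\}$, for a universal $c_1>0$.

For $B\succeq0$, let $R_r(B)=\frac12\log\det(\mathrm{Id}+B\Sigma_r)$. Gaussians maximize entropy for a given covariance. So for every bounded stopping time $\tau$,
$$I(\theta;W_B)-I(\theta;\mathcal D_\tau)\le I(\theta;W_B\mid\mathcal D_\tau)\le\mathbb ER_\tau(B).\tag{4}$$
Concavity in $\Sigma_\tau$ gives
$$R_\tau(B)\le\tfrac12\log\det(\mathrm{Id}+B)+\tfrac12\operatorname{tr}\big(B(\mathrm{Id}+B)^{-1}\Sigma_\tau\big).\tag{5}$$
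Finally, for $N\succeq0$ and bounded stopping times $\rho\le\tau$,
$$\mathbb E\big[(\operatorname{tr}N\Sigma_\tau)^2\mid\mathcal D_\rho\big]\le C(\operatorname{tr}N\Sigma_\rho)^2.\tag{6}$$
To see this, note that $\operatorname{tr}N\Sigma_\tau\le\mathbb E[(\theta-m_\rho)^\top N(\theta-m_\rho)\mid\mathcal D_\tau]$. Then diagonalize $N$ and use Jensen, Minkowski and the fourth-moment bound implied by (F1).

*Step 1: a constant fraction.* By (5) and (6), $\mathbb ER_r(M)^2\le C\Gamma(s)^2$. Also $R_r(M)\le\frac12\operatorname{tr}(M\Sigma_r)\le sv_r$. Let $\delta_r=\mathbb E\min\{1,v_r\}$. Splitting on whether $v_r\le1$ gives
$$\mathbb ER_r(M)\le s\delta_r+C\Gamma(s)\sqrt{\delta_r}.$$
Proposition 4.3 gives $I(\theta;W_M)\ge e^{-\kappa}\Gamma(s)$. By (4), either $\mathcal I_s^{\rm MCMV}\ge e^{-\kappa}\Gamma(s)/2$, or $\delta_r\ge c\min\{1,\Gamma(s)/s\}$ for all $r<s$. In both cases
$$\mathcal I_s^{\rm MCMV}\ge c_2\min\{s,\Gamma(s)\}\tag{7}$$
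for a universal $c_2\in(0,1)$. This is the second claim.

In Steps 2 and 3, assume $\Gamma(s)\le\epsilon s$ for a small universal $\epsilon\le\min\{1,c_1/4\}$. Write $M=M_1+M_2$, where $M_1$ is the spectral part with eigenvalues at least $1$. Then $k:=\operatorname{rank}M_1\le2n$ and $\operatorname{tr}M_2\le2n$. Let $\rho$ be the first $r<s$ with $v_r\le1$, and let $\rho=s$ if there is none.

*Step 2: $\mathbb P(\rho=s)\le Cn/s$.* Let $U$ be the projection of $W_M$ onto the range of $M_1$. Given $\mathcal D_r$, the next gain equals $\xi_r+\eta_r$, where
$$\xi_r=I(U;y_{r+1}),\qquad\eta_r=I(\theta;y_{r+1}\mid U)$$
are computed under the current posterior. By Proposition A.3,
$$\mathbb E\sum_{r<s}\eta_r=I(\theta;\mathcal D_s\mid U)\le\tfrac12\operatorname{tr}M_2+I(\theta;\mathcal D_s\mid W_M)\le Cn.$$

If $k=0$, then $\xi_r=0$ and Markov's inequality finishes the step. Otherwise let $h_r$ be the entropy of the conditional density $\nu_r$ of $U$ given $\mathcal D_r$. This density is log-concave, and $\nu_{r+1}\le8\nu_r$ because queries are balanced. By (F3),
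$$|h_{r+1}-h_r|\le\mathrm{KL}(\nu_{r+1}\|\nu_r)+\Big|\int(\nu_{r+1}-\nu_r)\log\nu_r\Big|\le C\sqrt k.$$
Since $\mathbb E[h_{r+1}\mid\mathcal D_r]=h_r-\xi_r$, the martingale sum $X=\sum_{r<s}(h_{r+1}-h_r+\xi_r)$ satisfies $\mathbb EX^2\le Cks$.

The entropy $h_s$ is at least that of the Gaussian noise in $U$. Hence $h_0-h_s\le I(\theta;U)\le\Gamma(s)$, and $\sum_{r<s}\xi_r\le X+\epsilon s$. On $\{\rho=s\}$ we have $\sum_{r<s}(\xi_r+\eta_r)\ge c_1s$. So either $X\ge c_1s/4$ or $\sum_{r<s}\eta_r\ge c_1s/2$. Chebyshev's and Markov's inequalities finish the step.

*Step 3: closing the gap.* Let $L=e^{\kappa+4}$ and $B=LM$. By Proposition 4.3 and (3),
$$I(\theta;W_B)\ge\Gamma(s)+2n.\tag{8}$$
Fix $r\ge0$ and put $\tau=\rho+r$. By (3), (5), (6) and Step 2,
$$\mathbb E\big[R_\tau(B)\mathbf 1_{\rho=s}\big]\le\Gamma(s)\,\mathbb P(\rho=s)+Cn\sqrt{\mathbb P(\rho=s)}\le C\sqrt\epsilon\,n.$$
Here we used $n\le2\epsilon s$. Fix $\epsilon$ so that the last expression is at most $n$.

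For the event $\{\rho<s\}$, let $Y=k+L\operatorname{tr}(M_2\Sigma_\tau)$ and $w=\operatorname{tr}(M\Sigma_\tau)/s$. Using $\log(1+x)\le\sqrt x$ and Cauchy–Schwarz,
$$2R_\tau(B)\le\sqrt{kL\operatorname{tr}(M_1\Sigma_\tau)}+L\operatorname{tr}(M_2\Sigma_\tau)\le\sqrt{LsYw}.$$
By (6), $\mathbb EY^2\le Cn^2$. Applying (6) from time $\rho$, where $v_\rho\le1$, gives $\mathbb E[w^2\mathbf 1_{\rho<s}]\le C$. Since $w\le v_\tau$, we have $w\le(1+w)\min\{1,v_\tau\}$. Two applications of Cauchy–Schwarz now give
$$\mathbb E\big[R_\tau(B)\mathbf 1_{\rho<s}\big]\le C\sqrt{ns\,\mathbb E\min\{1,v_\tau\}}.$$

Let $g_r=I(\theta;W_B)-n-I(\theta;\mathcal D_{\rho+r})$. By (4), $g_r$ is at most the right side above. Also $g_r-g_{r+1}\ge c_1\mathbb E\min\{1,v_\tau\}$. So while the sequence is positive,
$$g_r-g_{r+1}\ge\frac{c\,g_r^2}{ns},\qquad\text{and hence}\qquad\frac1{g_{r+1}}-\frac1{g_r}\ge\frac c{ns}.$$
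Thus $g_r\le n$ for $r\ge Cs$. By (8) and $\rho\le s$, MCMV gains at least $\Gamma(s)$ within $Cs$ queries.

*Step 4.* Given $t$, take $s=\lceil t/(c_2\epsilon)\rceil$. If $\Gamma(s)>\epsilon s$, then (7) gives a gain of at least $t$ within $s$ queries. Otherwise Step 3 gives a gain of at least $\Gamma(s)\ge\Gamma(t)$ within $Cs$ queries. □

**Proof of Theorem 4.5.**

Binary responses give $\mathcal I_t^*\le t\log2\le t$. Now take $s=t$. By Propositions 4.3 and A.3,
$$I(\theta;\mathcal D_t)\le I(\theta;W_M)+I(\theta;\mathcal D_t\mid W_M)\le\Gamma(t)+Cn.$$
By (3), this is at most $\Gamma(e^{2C}t)$. □

**Proof of Corollary 4.6.**

Apply Theorem 4.4 at horizon $Ct$, and then Theorem 4.5. The second inequality uses $\Gamma(Ct)\le C\Gamma(t)$. For the last claim, note that $\Gamma$ is continuous, strictly increasing and unbounded. Theorem 4.5 shows that gaining $h$ requires $t\ge\max\{1,h,\Gamma^{-1}(h)/C\}$. Theorem 4.4 shows that $C\lceil h+\Gamma^{-1}(h)\rceil$ queries suffice. □

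### A.2. Proofs for Section 4.2

**Proof of Theorem 4.7.**

The uniform design gives $\Gamma(t)\ge\frac d2\log(1+t\omega^2/d)$. Once $c_0$ is fixed, the claim for MCMV follows from Theorem 4.4.

Write $\phi_j=\phi(\theta_j+b_j)$. Call a question *flat* if all its offsets equal $\log d-m$ for some $|m|\le1$. For a flat question and $|\theta|\le1$, we have $1-\phi_j\le C/d$ and $f\in[c,1-c]$. Let $D=\operatorname{diag}(\phi_j(1-\phi_j))$ and $\psi=(1-\phi_j)_j$. Then
$$\nabla^2\log f=-D,\qquad\nabla^2\log(1-f)=\frac f{1-f}D-\frac f{(1-f)^2}\psi\psi^\top,$$
and both have operator norm at most $C/d$. For small $c_0$, up to $t$ flat questions therefore change the Hessian on the unit ball by at most $1/(5\omega^2)$.

The prior precision has eigenvalue $1/(2\omega^2)$ on $\mathbf 1$ and $1/\omega^2$ on $\mathbf 1^\perp$. So after flat questions the log-posterior is strictly concave on the unit ball, and it is invariant under permutations. If the MAP estimate lies in this ball, it equals $m\mathbf 1$ with $|m|\le1$, and the bottom eigenvector is $\mathbf 1/\sqrt d$. DURM then maximizes $\big(\prod_j\phi_j\big)\sum_j(1-\phi_j)$. By the AM–GM inequality, the unique maximizer has every $\phi_j=d/(d+1)$. The next question is therefore flat.

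We next show that the MAP estimate stays in the unit ball with high probability. Let $\mathcal L_r$ be the log-likelihood after $r\le t$ questions, and let $\theta^*$ be the true parameter. While all questions are flat, $\mathcal L_r\le0$ and $\mathcal L_r(0)\ge-Ct$. Hence the MAP estimate lies in the ball of radius $C\sqrt d$.

Every partial derivative of $\mathcal L_r$ is at most $t$ in absolute value. Cover the larger ball by an $\ell_1$-net of mesh $1/t$. For fixed $d$, its size is polynomial in $1/\omega$. Apply the maximal inequality to the likelihood ratio of each net point against $\theta^*$. Outside an event of probability $o(1/t)$ as $\omega\to0$,
$$\mathcal L_r(\theta)-\mathcal L_r(\theta^*)\le1+\frac1{10\omega^2}$$
throughout the larger ball for all $r\le t$, and also $|\theta^*|^2\le1/5$. The prior penalty is then at most $1/(10\omega^2)$ at $\theta^*$, and it exceeds $1/(4\omega^2)$ outside the unit ball. So the MAP estimate lies in the unit ball. By induction, all $t$ questions are flat with probability $1-o(1/t)$.

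The gain from a flat question is at most the posterior mean of
$$\mathrm{KL}\big(\mathrm{Bern}f(x,\theta)\,\|\,\mathrm{Bern}f(x,0)\big)\le C\big(f(x,\theta)-f(x,0)\big)^2\le C\bar\theta^2+C_d|\theta|^4.$$
Here $\bar\theta$ is the average coordinate, and $C_d$ depends only on $d$. Since $\mathbb E\bar\theta^2=2\omega^2/d$, flat questions contribute at most $Cc_0+o(1)$ in total. The other questions contribute $o(1)$. Choose $c_0$ so that $Cc_0\le1/2$. □

**Proof of Proposition 4.8.**

Let $J$ be uniform on $\{1,\dots,d\}$. Set $\theta_J=-4\log d$, and set every other coordinate to $4\log d$. A question with zero offsets on a set of skills reveals whether that set contains $J$, with error at most $d^{-3}$. So $\log_2d$ questions recover the binary digits of $J$ with probability tending to one. Fano's inequality gives the first claim.

A single-skill question reveals no more than whether $J$ is that skill. For $t\le d/2$, each such answer has entropy at most $(2/d)\log(ed/2)$, which gives the second claim. Moreover, $t$ single-skill questions identify $J$ with probability at most $(t+1)/d$. This proves the remark after Theorem 4.9. □

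**Proof of Theorem 4.9.**

We use two published results.

- Given $N$ coins with nondecreasing biases $p_1\le\dots\le p_N$ that cross $1/2$, a total of $O(\log(N/\delta'))$ flips suffices to find $i$ with $[p_i,p_{i+1}]\cap(0.4,0.6)\ne\emptyset$, with probability $1-\delta'$ (Gretta & Price, 2024).
- A coin of unknown bias $r\le1/4$ exactly simulates a coin of bias $2r$. The number of flips has an exponential tail, uniformly in $r$ (Nacu & Peres, 2005).

Apply the first result to each skill, with difficulties spaced $1/2$ apart and $\delta'=\delta/(2d)$. After $Cd\log(dR/\delta)$ questions we have estimates with $|\tilde\theta_j-\theta_j|\le1$ for all $j$, with probability at least $1-\delta/2$. Condition on this event.

Let $\alpha_j=e^{\tilde\theta_j-\theta_j}$. The single-skill question with failure odds $\alpha_j/10$ has a known offset, and it fails with probability $r_j\in[1/30,1/4]$. A factor $\phi(\theta_j+b_j)$ has failure odds $\beta\alpha_j/10$, where $\beta=10e^{-b_j-\tilde\theta_j}$ is known.

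Simulate each question of $\pi$ factor by factor, stopping at the first failure.

- If $\beta\ge1$, ask the factor directly.
- If $\beta<1$, declare success at no cost with probability $1-\beta$. Otherwise draw $k\ge1$ with probability $2^{-k}$. Declare failure if one coin of bias $(1-\beta)^{k-1}$ and $k$ coins of bias $2r_j$ all show heads.

In the second case the failure probability is
$$\beta\sum_{k\ge1}(1-\beta)^{k-1}r_j^k=\frac{\beta r_j}{1-r_j+\beta r_j}.$$
Its odds are $\beta r_j/(1-r_j)=\beta\alpha_j/10$, so the simulation is exact.

Each factor that is not passed at no cost fails with probability at least $r_j\ge1/30$, and its cost has a uniform exponential tail. Hence, for a small universal $\lambda>0$, such a factor satisfies
$$\mathbb E\big[e^{\lambda\,\mathrm{cost}}\mathbf 1_{\rm success}\big]\le1-\tfrac1{60},\qquad\mathbb Ee^{\lambda\,\mathrm{cost}}\le2.$$
Summing a geometric series, the cost of a whole question has a bounded exponential moment given the past. By Markov's inequality, the $t$ questions cost at most $C(t+\log(1/\delta))$ with probability at least $1-\delta/2$.

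Stop with an arbitrary output if this budget is exceeded. The two failure events together have probability at most $\delta$. □
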